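# Learning Bayesian Networks of Bounded Treewidth from Few, Entrywise Corrupted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary rewrites a fraction $\zeta$ of the entries of a data table drawn from a discrete Bayesian network with $n$ observed variables. We show that, for bounded treewidth and alphabet size, the clean joint distribution can still be recovered to normalized Wasserstein error $6\zeta+\varepsilon$ from $\exp((\log\log n)^{O(1)})$ samples, for every fixed $\varepsilon>0$. The graph is unknown, any number of variables may be hidden, and no faithfulness, positivity or mixing is assumed. The error is optimal up to the factor 6, which improves to 2 when the graph is given. Standard minimum-distance arguments need about $n$ samples. Our result provides a Wasserstein ambiguity set that contains the true distribution when the data are both scarce and corrupted. We also show that $\Omega(\log n)$ samples are necessary on a known tree, and $\Omega(n/\log n)$ on a known planar graph. The guarantee is statistical: the estimator is an exhaustive search.

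## 1 Introduction

A Bayesian network describes a joint distribution through small conditional probability tables attached to a directed acyclic graph. This makes it plausible that one can learn from far fewer samples than there are variables. In practice the graph is unknown, some variables are never recorded, and errors are spread across the data table, so that no row need be clean.

Li and Ziebart (2023) approach such data with distributionally robust optimization (DRO). They minimize the worst-case risk over a Wasserstein ball whose transport cost is comparable to the number of altered entries. The motivation is that a ball containing the true distribution turns the worst-case risk into an upper confidence bound. Their logarithmic sample bounds for skeleton recovery assume clean samples, and corruption is studied experimentally. They suggest building prior information into the ambiguity set as a future direction.

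A ball around the empirical distribution cannot serve that motivation in high dimensions. The uniform distribution on $\{0,1\}^n$ has normalized Wasserstein distance at least $\frac12-\sqrt{\ln m/(2n)}$ from every distribution on $m$ points. We therefore ask:

> If a fraction $\zeta$ of the entries is corrupted, can far fewer than $n$ samples locate a Wasserstein ball of radius $O(\zeta)$ that contains the true network?

In this paper, we answer yes for all networks of bounded treewidth, including those with an unknown graph and hidden variables. Among minor-closed graph families, bounded treewidth is also necessary for $n^{o(1)}$ samples to suffice.

The difficulty is overfitting. A candidate network has about $n\log n$ bits of freedom, while a Lipschitz statistic of one row can have constant variance. A candidate on the wrong graph might therefore use its local parameters to memorize global features of a few rows. Moreover, randomness enters a network at about $\log n$ different scales, and an error of order $\zeta$ cannot be paid at each of them. Our main technical result shows that two networks which produce nearby data tables from sufficiently random seeds have nearby distributions, with a loss of only a factor 3.

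### 1.1 Related Work

Learning a tree model in total variation takes $\tilde\Theta(n)$ samples (Daskalakis and Pan, 2021; Bhattacharyya et al., 2021). Cheng et al. (2018) tolerate corrupted rows in that metric when the graph is known. Selecting from a cover in the manner of Yatracos (1985) gives a constant-factor Wasserstein guarantee under misspecification, again from $\tilde O(n)$ samples.

The closest results with few samples are those of Bresler and Karzand (2020) and Boix-Adserà et al. (2021). The latter learn the marginals of bounded order of a fully observed, zero-field tree Ising model from $O(\log n)$ samples, efficiently and robustly. Our guarantee concerns a coupling of all $n$ variables and a much larger class, at the expense of computation. Goel et al. (2019) and Katiyar et al. (2022) study structure recovery under independent random noise.

For Wasserstein distance, Ding et al. (2021) prove subadditivity bounds over a known graph. Bartl and Eckstein (2025) obtain rates for clean data under Lipschitz conditions on the kernels, with constants that depend on the graph. Nietert et al. (2024) treat Wasserstein corruption without graphical structure. To our knowledge, none of this work yields sublinear sample complexity for our problem.

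Several ideas in the proof have earlier sources. Proposition 4 is a finite, multiscale analogue of the description of Ornstein's $\bar d$-distance through typical sequences (see Shields, 1996). Lemma 2 is inspired by width reduction for branching programs (Brody and Verbin, 2010; Steinberger, 2013). Low-degree approximation after noise follows Klivans et al. (2004), and the backward recursion comes from causal transport (Backhoff et al., 2017).

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. For distributions on a common product space, $W(\mathbb P,\mathbb Q)$ is the least expected Hamming distance under a coupling. On $n$ coordinates, put $d=W/n$. For two $m\times n$ tables, $\operatorname{dist}$ is the fraction of entries in which they differ.

A function is *Lipschitz with weights* $(a_v)$ if changing coordinate $v$ changes its value by at most $a_v$. Throughout, $n\ge16$, $0<\varepsilon<1$, and

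$$\lambda=\ln\ln n+\ln(1/\varepsilon).$$

Constants in $O(\cdot)$ depend only on the parameters $k,w$ below.

### 2.2 Learning under Entrywise Corruption

The moral graph of a Bayesian network is its skeleton together with an edge between any two parents of a common child. Let $\mathcal M$ be the set of distributions of $n$ designated variables in a network whose variables take values in $[k]$ and whose moral graph has treewidth at most $w$. The remaining variables, of any finite number, are hidden. Put $K=k^{6(w+1)}$.

A table $\boldsymbol X$ has $m$ independent rows from some $\mathbb P\in\mathcal M$. An adversary inspects it and supplies any table $\boldsymbol Y$ with

$$\operatorname{dist}(\boldsymbol X,\boldsymbol Y)\le\zeta .$$

The adversary may destroy whole rows, whole columns or scattered entries. Up to sampling fluctuations in $\zeta$, this includes both the Huber model and the independent failure model used by Li and Ziebart (2023).

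## 3 Method

We search for a generative model that reproduces the observed table from seeds that look random. Complete proofs are in Appendix A.

### 3.1 Basic Formulation

Let $D=\lceil C_0\log_2 n\rceil$ for a sufficiently large absolute constant $C_0$. Put $q=\lceil KD/\varepsilon\rceil$, $\Omega=[q]^K$ and $N=2n-1$.

A *generator* $\Phi$ is a rooted full binary tree with $n$ leaves, one for each observed variable, and at most $D$ nodes on any root-to-leaf path. Its nodes are labelled by $[N]$. Node $v$ has a transition table $\tau_v:[K]\times[q]\to[K]$ and a seed $u_v\in\Omega$. If its parent is in state $a$, it takes the state $\tau_v(a,u_{v,a})$. The root uses $a=1$, and leaves take states in $[k]$.

The vector of leaf states is $\Phi(u)$, and its law for uniform $u\in\Omega^N$ is $\mathbb P_\Phi$. We apply $\Phi$ row by row to a seed table $\boldsymbol U\in\Omega^{m\times N}$.

**Lemma 1 (Representation).** *Every $\mathbb P\in\mathcal M$ has a generator $\Phi$ with $d(\mathbb P,\mathbb P_\Phi)\le\varepsilon$. Its tree can be chosen to depend only on the graph of the network and the set of observed nodes.*

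An output depends on up to $D$ seeds, but it is sensitive to far fewer.

**Lemma 2 (Total influence).** *There is $A=O((\log D)^K)$, with $A\ge1$, such that every generator and every leaf $i$ satisfy*

$$\sum_v\Pr\big(\Phi_i(u)\text{ changes when }u_v\text{ is resampled}\big)\le A .$$

Set

$$\delta=\frac{\varepsilon}{D},\qquad p=\frac{\varepsilon}{A},\qquad G=\Big\lceil\log_2\frac{D^2\ln|\Omega|}{\delta^2}\Big\rceil,\qquad M=\Big\lceil\frac{GA}{\varepsilon}\Big\rceil,\qquad \kappa=\frac{\delta^2}{D^22^M}.$$

In particular, $G=O(\lambda)$ and $M=O(\lambda^{K+1}/\varepsilon)$.

Let $\mathcal F$ be a finite family of *tests* $\varphi:\Omega^N\times\Omega^N\to[-1,1]$, closed under exchanging the two arguments. For two seed tables, $\hat{\mathbb E}\varphi$ is the average of $\varphi$ over the $m$ pairs of corresponding rows. Call $\boldsymbol U$ **typical** if it satisfies two conditions.

**(T1)** Every $\varphi\in\mathcal F$ that depends only on its first argument satisfies $|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le\delta$.

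**(T2)** Take any second table $\boldsymbol U'$, any $B,R\subseteq[N]$, and any tests $(\varphi_v)_{v\in B}$. Suppose that $\varphi_v(u,u')$ depends only on $u'_R$ and on those $u_t$ with $t\notin B$ or $t\le v$. Suppose also that it has mean zero over $u_v$ whenever its other arguments are fixed. Then

$$\sum_{v\in B}(\hat{\mathbb E}\varphi_v)^2\le 8|R|\ln|\Omega|+\kappa|B| .$$

Condition (T2) says that a few columns of side information, however chosen, cannot predict many seed columns.

**Lemma 3 (Typicality).** *For $0<\beta<1$ and a sufficiently large absolute constant $C$, a uniform seed table is typical with probability at least $1-\beta$ whenever $m\ge C\kappa^{-1}\ln(n|\mathcal F|/\beta)$.*

Our estimator is

$$(\hat\Phi,\hat{\boldsymbol U})\in\mathop{\arg\min}_{\Phi,\ \boldsymbol U\text{ typical}}\operatorname{dist}\big(\Phi(\boldsymbol U),\boldsymbol Y\big),\qquad \hat{\mathbb P}=\mathbb P_{\hat\Phi}.\tag{1}$$

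The search is finite and does not use $\zeta$. Its output is a latent tree model, which supports efficient sampling and exact inference.

### 3.2 Wasserstein Guarantees

The following proposition supplies the test family.

**Proposition 4 (From tables to distributions).** *There is a family $\mathcal F$, depending only on $n,k,w,\varepsilon$, with $\ln|\mathcal F|\le\exp(O(\lambda^{K+2}/\varepsilon))$, such that all generators $\Phi,\Phi'$ and all typical tables $\boldsymbol U,\boldsymbol U'$ satisfy*

$$d(\mathbb P_\Phi,\mathbb P_{\Phi'})\le3\operatorname{dist}\big(\Phi(\boldsymbol U),\Phi'(\boldsymbol U')\big)+O(\varepsilon).$$

*If the generators have the same tree, the factor 3 can be replaced by 1.*

**Theorem 5.** *For all $k,w$ there is a constant $C$ with the following property. Let $0<\beta<1$ and*

$$m\ge\exp\!\big(C\lambda^{K+2}/\varepsilon\big)\ln(2/\beta).$$

*Run estimator (1) with accuracy parameter a sufficiently small constant multiple of $\varepsilon$. Then each of the following holds with probability at least $1-\beta$.*

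*(a) For $\mathbb P\in\mathcal M$, simultaneously for every $\zeta$ and every corruption of at most a fraction $\zeta$ of the entries,*

$$d(\hat{\mathbb P},\mathbb P)\le6\zeta+\varepsilon .$$

*(b) If the graph is known and (1) is restricted to the tree of Lemma 1, the bound improves to $2\zeta+\varepsilon$.*

*(c) If the rows of $\boldsymbol Y$ are independent draws from an arbitrary distribution $\mathbb Q$ on $[k]^n$, then*

$$d(\hat{\mathbb P},\mathbb Q)\le7\inf_{\mathbb P\in\mathcal M}d(\mathbb P,\mathbb Q)+\varepsilon .$$

*Proof sketch.* The true seed table is feasible in (1), so the true and fitted tables are within about $2\zeta$ of each other. It remains to establish Proposition 4.

Group the seeds into bands according to the number of leaves below them. By Lemma 2, we can freeze the seeds between bands at little cost. Condition (T2) then prevents earlier bands from predicting the current one.

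We next follow the optimal transport cost from coarse bands to fine ones. After smoothing, each remaining cost has a short approximate description, however complicated the finer parts of the generators are. Its Kantorovich potentials can therefore be included among the tests. This comparison needs a hierarchy of partitions shared by the two distributions. We apply it to the hierarchy of each generator and to their common refinement, which gives the factor 3. ∎

For fixed $\varepsilon$ and $\beta$, the sample size is $\exp((\log\log n)^{O(1)})$. This remains true for $\varepsilon=1/\ln\ln n$. The factor 6 is independent of $n$, the alphabet and the treewidth.

**Corollary 6 (A valid ambiguity set).** *Put $r=6\zeta+\varepsilon$ and $\mathcal A=\{\mathbb Q:d(\mathbb Q,\hat{\mathbb P})\le r\}$. On the event in Theorem 5(a), $\mathbb P\in\mathcal A$. Moreover, every loss $\ell$ that is $L$-Lipschitz in normalized Hamming distance satisfies*

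$$\mathbb E_{\mathbb P}\ell\ \le\ \sup_{\mathbb Q\in\mathcal A}\mathbb E_{\mathbb Q}\ell\ \le\ \mathbb E_{\mathbb P}\ell+2Lr .$$

### 3.3 Lower Bounds

**Theorem 7.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every estimator has worst-case expected error:*

*(a) at least $\lfloor\zeta n\rfloor/n$ for $\zeta\le1/2$, for any $m$, even on the empty graph;*

*(b) at least $c$ from $m\le c\log n$ clean samples, even on a known, fully observed tree with binary variables;*

*(c) at least $c$ from $m\le cn/\log n$ clean samples, even on a known, fully observed network with three states, in-degree two and a planar moral graph of bounded degree.*

A minor-closed family of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986). For $k\ge3$, Theorems 5 and 7 therefore give a dichotomy over minor-closed families of moral graphs. With bounded treewidth, quasi-polylogarithmically many corrupted samples suffice. Otherwise, nearly linearly many clean samples are necessary.

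## 4 Discussion and Conclusion

Bounded treewidth is enough prior information to find a valid Wasserstein ambiguity set from very few corrupted samples, with a radius optimal up to a constant factor. Recovering the skeleton is unnecessary for this purpose, and the skeleton is not identifiable at this level of generality.

Three questions remain open. We do not give an efficient algorithm for (1). The sample complexity lies between $\log n$ and $\exp((\log\log n)^{O(1)})$, and our exponent grows rapidly with the treewidth. Finally, the best robustness factor attainable from $n^{o(1)}$ samples lies between 1 and 6.

## A Technical Proofs

### A.1 Proof of Lemma 1

Take a tree decomposition of the moral graph with bags of size at most $w+1$. For each observed variable $i$, attach a new leaf bag $\{i\}$ to a bag containing $i$. By the global Markov property, the bag variables form a Markov field on this tree. Repeatedly remove all other leaves and suppress nodes of degree two. These marginalizations preserve the Markov property and leave at most $2n$ nodes.

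Bodlaender (1988) proves that an $s$-vertex graph of treewidth $t$ has a rooted binary tree decomposition of depth $O(\log s)$ and width at most $3t+2$. Apply this to the tree just obtained. The new bag variables have at most $K$ states and again form a Markov tree, so they can be generated from the root by transition matrices.

Replace each bag by a path of at most seven identical copies, and attach every observed variable, once, as a leaf of a suitable copy. Remove branches without such leaves and suppress nodes with one child. The resulting tree has the required shape if $C_0$ is large enough.

Round each transition distribution to multiples of $1/q$, at total variation cost at most $K/q$. Couple the two models from the root, using a maximal coupling whenever the parent states agree. Each leaf disagrees with probability at most $DK/q\le\varepsilon$. ∎

### A.2 Proof of Lemma 2

The path to a leaf defines random maps $f_1,\dots,f_T:[K]\to[K]$, with $T\le D$. All the values $f_t(a)$ are independent; call them *coordinates*. For an interval $I$, let $f_I$ be the composition of its maps, and call the size of its image its *rank*. Define

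$$s(I)=\sum_{t\in I}\sum_{a\in[K]}\Pr\big(\text{resampling }f_t(a)\text{ changes }f_I\ \big|\ f_1,\dots,f_T\big).$$

This random variable is subadditive under concatenation and is at most $K|I|$. It suffices to bound $\mathbb E\,s([T])$.

Put $\eta=D^{-K-1}$. Call $I$ *$j$-short* if it is empty or $\Pr(\operatorname{rank}f_I\ge j)\ge\eta$. We show by downward induction on $j$ that every $j$-short interval satisfies

$$\Pr(s(I)>\Lambda_j)\le\pi_j,\qquad \Lambda_j=O((\log D)^{K+1-j}),\qquad \pi_j=O(D^{K+1-j}\eta).\tag{2}$$

For $j=K+1$ the interval is empty, and we take $\Lambda_j=\pi_j=0$.

Let $I$ be $j$-short. Cut it from the left into segments $I_1,\dots,I_R$, each as short as possible subject to $\Pr(\operatorname{rank}f_{I_r}\ge j+1)<\eta$. The remainder is $(j+1)$-short, and each segment is a $(j+1)$-short interval followed by one step. Put $\Lambda=\Lambda_{j+1}+K$. Let $\mathcal E$ be the event that every segment has rank at most $j$, and that every segment and the remainder have $s\le\Lambda$. Then $\Pr(\mathcal E^c)\le(D+1)(\pi_{j+1}+\eta)$.

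For $1<r<R$, let $B_r$ be the event that the composition over $I_{r-1}\cup I_r\cup I_{r+1}$ has rank less than $j$. These events are independent within each residue class of $r$ modulo 3. None occurs if $\operatorname{rank}f_I\ge j$. Hence

$$\sum_r\Pr(B_r)\le3\ln(1/\eta).\tag{3}$$

Suppose that $\mathcal E$ holds, one coordinate $f_t(a)$ in $I_r$ is changed, and $B_r$ fails both before and after the change. We claim that $f_I$ is unchanged. The images of $f_{I_{r-1}}$ and $f_{I_{r+1}}$ both have exactly $j$ points. The composition over $I_r\cup I_{r+1}$ is a bijection between these images, both before and after the change. The $j$ trajectories are distinct, so at most one uses $f_t(a)$. The two bijections thus agree on at least $j-1$ points and are equal, proving the claim.

Let $Y_r$ be the sum, over coordinates in $I_r$, of the conditional probability that resampling changes $f_{I_r}$ and that $B_r$ holds before or after. On $\mathcal E$, the claim gives

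$$s(I)\le3\Lambda+\sum_{1<r<R}Y_r,\qquad Y_r\le s(I_r)\le\Lambda .$$

The original and resampled configurations are exchangeable, so

$$\mathbb EY_r\le2\,\mathbb E[\mathbf 1_{B_r}s(I_r)]\le2\Lambda\Pr(B_r)+2KD\pi_{j+1}.$$

By (3) and $D^2\pi_{j+1}=O(1)$, we get $\sum_r\mathbb EY_r=O(\Lambda\log D)$.

The variables $\min(Y_r/\Lambda,1)$ are independent within each residue class. A sum $S$ of independent $[0,1]$ variables has $\mathbb Ee^S\le e^{2\mathbb ES}$, so it exceeds $2\mathbb ES+\ln(1/\eta)$ with probability at most $\eta$. Thus $s(I)=O(\Lambda\log D)$ except with probability $\Pr(\mathcal E^c)+3\eta$. This proves (2).

Every interval is $1$-short. Therefore $\mathbb E\,s([T])\le\Lambda_1+KD\pi_1=O((\log D)^K)$. ∎

### A.3 Proof of Lemma 3

By Hoeffding's inequality, (T1) fails with probability at most $2|\mathcal F|e^{-m\delta^2/2}\le\beta/2$.

For (T2), fix $B$, its tests, $R$, and the entries of $\boldsymbol U'$ in the columns $R$. Reveal the columns of $\boldsymbol U$ outside $B$, and then those in $B$ in increasing order. Given the columns revealed before $v$, the variable $m\hat{\mathbb E}\varphi_v$ is a sum of $m$ independent centered variables in $[-1,1]$. It is sub-Gaussian with variance proxy $m$, so the conditional expectation of $\exp(m(\hat{\mathbb E}\varphi_v)^2/4)$ is at most $\sqrt2$. Consequently,

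$$\Pr\Big(\sum_{v\in B}(\hat{\mathbb E}\varphi_v)^2>x\Big)\le2^{|B|/2}e^{-mx/4}.$$

There are at most $(N|\mathcal F|)^b(N|\Omega|^m)^r$ choices with $|B|=b$ and $|R|=r$. The total failure probability is at most

$$\sum_{b\ge1}\big(\sqrt2\,N|\mathcal F|e^{-m\kappa/4}\big)^b\ \sum_{r\ge0}\big(N|\Omega|^{-m}\big)^r\le\beta/2 .\qquad∎$$

### A.4 Short Descriptions of Smoothed Functions

Let $\tilde u$ be obtained from $u$ by resampling each seed independently with probability $p$, and put $T_pV(u)=\mathbb E[V(\tilde u)\mid u]$. Norms refer to the uniform distribution.

**Lemma 8.** *Let $1\le H\le n$ be an integer. Let $V:\Omega^N\to[0,H]$ be Lipschitz with nonnegative integer weights $(a_v)$ satisfying $\sum_va_v\le DH$. There is $F:\Omega^N\to[0,H]$, Lipschitz with the same weights, such that $\|T_pV-F\|_2\le5\delta H$. It depends on at most $D^2/\delta^2$ seeds and belongs to a fixed list whose members are specified by $\exp(O(\lambda^{K+2}/\varepsilon))$ bits.*

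*Proof.* Let $S=\{v:a_v\ge\delta^2H/D\}$, so that $|S|\le D^2/\delta^2$. Put $V_0=\mathbb E[V\mid u_S]$. The Efron–Stein inequality gives

$$\|T_pV-T_pV_0\|_2^2\le\|V-V_0\|_2^2\le\sum_{v\notin S}a_v^2\le\delta^2H^2 .$$

Fix $H$, $S$ and $(a_v)_{v\in S}$, which takes $O((1+|S|)\log n)$ bits. Consider the class of all functions $T_pV_1$, where $V_1$ depends only on $u_S$, takes values in $[0,H]$, and has these Lipschitz weights. The class contains $T_pV_0$, and its members satisfy the same range and Lipschitz bounds.

The operator $T_p$ multiplies the degree-$r$ part of the orthogonal decomposition by $(1-p)^r$. Each member of the class is therefore within $\delta H$ of its projection onto degrees at most $r_0=\lceil p^{-1}\ln(1/\delta)\rceil$. That subspace has dimension

$$\Gamma\le(1+|S||\Omega|)^{r_0}=\exp(O(\lambda^{K+2}/\varepsilon)).$$

Its ball of radius $H$ is covered by $(3/\delta)^\Gamma$ balls of radius $\delta H$. The balls of twice that radius cover the class. Choose one member of the class from each of these balls that meets it. The chosen functions form a $4\delta H$-net, which completes the proof. ∎

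### A.5 Proof of Proposition 4

We designate certain functions as tests during the proof. They depend on the generators but not on the seed tables. We define $\mathcal F$ to consist of all functions that can arise in this way, together with their versions with exchanged arguments. Step (vi) bounds their number.

Write $n_v$ for the number of leaves below a node $v$, and $n_v(h)$ for the number of these in $h\subseteq[n]$. We use this notation for either generator. In each tree, $\sum_vn_v\le nD$.

**(i) Separating the scales.** Choose $o$ uniformly from $\{0,\dots,M-1\}$ and set

$$b_j=n\,2^{\,o-(j-1)M}.$$

Let $J$ be the last index with $b_J\ge1$. Then $b_1\ge n$ and $J\le D$. In both trees, *band $j$* consists of the nodes with

$$2^Gb_{j+1}<n_v\le b_j .$$

Freeze the seed of every node outside the bands at an independent uniform value.

Each node is frozen with probability $G/M$. By Lemma 2, replacing the seeds one at a time, each output changes with probability at most $AG/M\le\varepsilon$. We can therefore fix $o$ and the frozen values so that the expected fractions of changed outputs in the two generators sum to at most $2\varepsilon$.

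For each leaf, designate as a test the indicator that freezing changes it. By (T1), freezing changes the distance between the two output tables by at most $2\varepsilon+2\delta$. It changes the distance between the distributions by at most $2\varepsilon$.

We may thus replace $\Phi,\Phi'$ by their frozen versions, which are again generators. For these, put

$$\Delta=\operatorname{dist}\big(\Phi(\boldsymbol U),\Phi'(\boldsymbol U')\big).$$

**(ii) Reduction to a common hierarchy.** For $j\le J$, let $\mathcal T_j$ partition $[n]$ into the leaf sets of the highest nodes of $\Phi$ with $n_v\le b_j$. Let $\mathcal T_{J+1}$ consist of singletons. Define $\mathcal T'_j$ in the same way for $\Phi'$, and let $\mathcal T\wedge\mathcal T'$ be the levelwise common refinement.

A subtree with at most $b_j$ leaves has at most $D2^M$ nodes with $n_v>b_{j+1}$. Since the trees are binary, a cell of $\mathcal T_j$ contains at most $3D2^M$ cells of $\mathcal T_{j+1}$. In each of the three hierarchies, a cell therefore has at most $(3D2^M)^2$ children.

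For a hierarchy $\mathcal H$, define $\mathbb P_\Phi^{\mathcal H}$ as follows. Give each cell of $\mathcal H_j$ its own independent copy of the seeds in band $j$. Compute output $i$ using the copies belonging to the cells that contain $i$. We will show that

$$d\big(\mathbb P_\Phi^{\mathcal H},\mathbb P_{\Phi'}^{\mathcal H}\big)\le\Delta+O(\varepsilon)\qquad\text{for }\mathcal H\in\{\mathcal T,\mathcal T',\mathcal T\wedge\mathcal T'\}.\tag{4}$$

All leaves below a band-$j$ node of $\Phi$ lie in one cell of $\mathcal T_j$, and likewise for $\Phi'$. Hence

$$\mathbb P_\Phi^{\mathcal T}=\mathbb P_\Phi,\qquad \mathbb P_{\Phi'}^{\mathcal T}=\mathbb P_{\Phi'}^{\mathcal T\wedge\mathcal T'},\qquad \mathbb P_\Phi^{\mathcal T\wedge\mathcal T'}=\mathbb P_\Phi^{\mathcal T'},\qquad \mathbb P_{\Phi'}^{\mathcal T'}=\mathbb P_{\Phi'} .$$

Three applications of (4) and the triangle inequality prove the proposition. If the trees coincide, one application suffices. By symmetry, we need only prove (4) when $\mathcal H$ refines $\mathcal T$.

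**(iii) The remaining transport cost.** Fix $h\in\mathcal H_j$. Every node of $\Phi$ with $n_v>b_j$ that has a leaf in $h$ has all of $h$ below it. Let $z_h$ be the state of the lowest such node, with $z_h=1$ when $j=1$. The outputs of $\Phi$ in $h$ depend on the earlier bands only through $z_h$. At level $J+1$, the state $z_{\{i\}}$ is output $i$ itself.

Let $P_h(z)$ be the law of the outputs of $\Phi$ in $h$ when this state is set to $z$ and bands $j,\dots,J$ are sampled with the copies prescribed by $\mathcal H$. Let $P'_h(y)$ be the corresponding law for $\Phi'$ when its seeds in bands before $j$ are set to $y$.

From now on, $u,u'$ denote the band-$j$ seeds of the two generators. For a child $c$ of $h$, the state $z_c$ is a function $z_c(z,u)$. By construction,

$$P_h(z)=\mathbb E_u\bigotimes_cP_c(z_c(z,u)),\qquad P'_h(y)=\mathbb E_{u'}\bigotimes_cP'_c(y,u').\tag{5}$$

Define

$$V_h(z,y)=\mathbb E\big[W(P_h(z),P'_h(\tilde y))\ \big|\ y\big].$$

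For all $z,y$ and every coupling $\pi$ of uniform $u$ and uniform $u'$,

$$V_h(z,y)\le\mathbb E_\pi\sum_cV_c\big(z_c(z,u),(y,u')\big).\tag{6}$$

Indeed, $(u,\tilde u')$ also has uniform marginals. Use it to couple the mixtures in (5), couple the factors optimally, and average over $\tilde y$.

As a function of $y$, the cost $W(P_h(z),P'_h(y))$ lies in $[0,|h|]$ and is Lipschitz with weights $n_v(h)$. These weights sum to at most $D|h|$. Apply Lemma 8 for each $z$, giving weight zero to seeds outside $y$. We obtain functions $F_h(z,y)$ with the same range and Lipschitz bounds, such that

$$\mathbb E_y\max_z|V_h(z,y)-F_h(z,y)|\le5K\delta|h|.\tag{7}$$

At level $J+1$ we take $F_{\{i\}}=V_{\{i\}}$ exactly. This function is determined by the path to leaf $i$ in $\Phi'$.

**(iv) Passing through one band.** Fix $j\le J$. For $h\in\mathcal H_j$, define

$$C_h(z,y;u,u')=\sum_cF_c\big(z_c(z,u),(y,u')\big),\qquad B_h(z,y)=\min_\pi\mathbb E_\pi C_h ,$$

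and

$$e_h(y)=\max_z\big(F_h(z,y)-B_h(z,y)\big)_+ .$$

Use the minimizing coupling in (6), and bound each child's approximation error by its maximum over the state. That maximum depends only on $(y,u')$, whose law does not depend on the coupling. Thus (7) gives $\mathbb Ee_h\le10K\delta|h|$.

Designate $e_h/|h|$ as a test. It involves only seeds of $\Phi'$, so (T1) for $\boldsymbol U'$ yields

$$\hat{\mathbb E}F_h\le\hat{\mathbb E}B_h+(10K+1)\delta|h|.\tag{8}$$

Here and below, empirical averages use the seeds in the paired rows of $\boldsymbol U,\boldsymbol U'$ and the states that $\Phi$ computes from them.

For fixed $(z,y)$, the cost $C_h$ is Lipschitz in $u$ and in $u'$ with weights $n_v(h)$. For $u'$, this follows by summing the bounds for the $F_c$. For $u$, changing $u_v$ affects only the children below $v$, whose sizes sum to $n_v(h)$.

Kantorovich duality gives potentials $f_h,g_h$, depending on $(z,y)$, with

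$$f_h(u)+g_h(u')\le C_h,\qquad \mathbb E_uf_h+\mathbb E_{u'}g_h=B_h .$$

Replace $f_h$ by $\min_{u'}(C_h-g_h)$, and then $g_h$ by $\min_u(C_h-f_h)$. The potentials remain optimal and inherit the Lipschitz weights. Pointwise,

$$B_h\le C_h-(f_h-\mathbb E_uf_h)-(g_h-\mathbb E_{u'}g_h).\tag{9}$$

Expand $f_h-\mathbb E_uf_h$ into Doob martingale differences, revealing the band-$j$ seeds in increasing order of their labels:

$$f_h-\mathbb E_uf_h=\sum_vn_v(h)\,\varphi_{h,v},\qquad|\varphi_{h,v}|\le1 .$$

Designate these functions as tests, with $z=z_h$ regarded as a function of the earlier seeds of $\Phi$. They are admissible in (T2) for $\boldsymbol U$, with $B$ the band $j$ of $\Phi$ and $R$ the union of the earlier bands of $\Phi'$. The definition of the bands gives

$$\sum_{v\in B}n_v^2\le b_jnD,\qquad |R|\le\frac{nD}{2^Gb_j},\qquad |B|\le\frac{nD\,2^M}{b_j}.$$

For each $v$, let $\varphi_v$ be a test $\varphi_{h,v}$ with the largest absolute empirical mean. Since $\sum_hn_v(h)=n_v$, Cauchy–Schwarz and (T2) give

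$$\Big|\sum_h\hat{\mathbb E}(f_h-\mathbb E_uf_h)\Big|\le\sum_{v\in B}n_v|\hat{\mathbb E}\varphi_v|\le nD\sqrt{8\cdot2^{-G}\ln|\Omega|+\kappa2^M}\le3\delta n .$$

Designate the normalized martingale differences of $g_h$ as tests too. The same bound then follows from (T2) for $\boldsymbol U'$, with the earlier bands of $\Phi$ as side information. Combining these bounds with (8) and (9), we obtain

$$\sum_{h\in\mathcal H_j}\hat{\mathbb E}F_h\le\sum_{c\in\mathcal H_{j+1}}\hat{\mathbb E}F_c+(10K+7)\delta n .\tag{10}$$

**(v) Summing over the bands.** At level 1 there are no earlier seeds. By (7), $F_{[n]}$ at state 1 is within $5K\delta n$ of $W(\mathbb P_\Phi^{\mathcal H},\mathbb P_{\Phi'}^{\mathcal H})$. At level $J+1$,

$$F_{\{i\}}(z,y)\le\mathbf 1\{z\ne\Phi'_i(y)\}+\sigma_i(y),\qquad \sigma_i(y)=\Pr\big(\Phi'_i(\tilde y)\ne\Phi'_i(y)\mid y\big).$$

Lemma 2 gives $\mathbb E\sigma_i\le pA=\varepsilon$. Designate $\sigma_i$ as a test, so that $\hat{\mathbb E}\sigma_i\le\varepsilon+\delta$. Summing (10) now gives

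$$d\big(\mathbb P_\Phi^{\mathcal H},\mathbb P_{\Phi'}^{\mathcal H}\big)\le\Delta+\varepsilon+O(J\delta)=\Delta+O(\varepsilon).$$

This proves (4).

**(vi) Counting the tests.** The tests in steps (i) and (v) are determined by one path, its labels and transition tables, and any frozen values. This takes $e^{O(\lambda)}$ bits.

For step (iv), record the following data for the cell $h$:

- The nodes of $\Phi$ with $n_v>b_{j+1}$ and $n_v(h)>0$, with their labels, parents, transition tables, bands and overlaps $n_v(h)$. There are at most $D+D2^M$ of them.
- For $h$ and each of its at most $(3D2^M)^2$ children, the cell's size, the recorded node that defines its state, and its $K$ functions $F(z,\cdot)$.
- The band and the overlap $n_v(h)$ of each seed of $\Phi'$ used by these functions.

By Lemma 8, this record takes $\exp(O(\lambda^{K+2}/\varepsilon))$ bits. It determines $C_h$, $B_h$ and $e_h$. We choose the potentials by a fixed rule from the record, so it also determines their martingale differences. Every test is therefore specified by $\exp(O(\lambda^{K+2}/\varepsilon))$ bits, which gives the stated bound on $\ln|\mathcal F|$. ∎

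### A.6 Proofs of Theorem 5 and Corollary 6

Take $\Phi$ from Lemma 1. Couple $\boldsymbol X$ with $\Phi(\boldsymbol U)$ optimally and independently across rows, where $\boldsymbol U$ is uniform. Since $\kappa^{-1}=\exp(O(\lambda^{K+1}/\varepsilon))$, Lemma 3 and Hoeffding's inequality show that, with probability at least $1-\beta$, the table $\boldsymbol U$ is typical and $\operatorname{dist}(\boldsymbol X,\Phi(\boldsymbol U))\le2\varepsilon$. This event does not involve the adversary.

On this event, $(\Phi,\boldsymbol U)$ is feasible in (1) with objective at most $\zeta+2\varepsilon$. Hence

$$\operatorname{dist}\big(\Phi(\boldsymbol U),\hat\Phi(\hat{\boldsymbol U})\big)\le2\zeta+4\varepsilon .$$

Proposition 4 gives $d(\hat{\mathbb P},\mathbb P)\le6\zeta+O(\varepsilon)$, or $2\zeta+O(\varepsilon)$ when the tree is fixed. Rescaling $\varepsilon$ proves (a) and (b).

For (c), choose $\mathbb P\in\mathcal M$ within $\varepsilon$ of the infimum, and couple its rows optimally with those of $\mathbb Q$. By Hoeffding's inequality, the corruption fraction is at most $d(\mathbb P,\mathbb Q)+\varepsilon$ except with probability $e^{-2m\varepsilon^2}$. Apply (a) and the triangle inequality, and rescale $\varepsilon$ and $\beta$.

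For Corollary 6, $\mathbb P\in\mathcal A$ by (a), and every member of $\mathcal A$ is within $2r$ of $\mathbb P$. ∎

### A.7 Proof of Theorem 7

**(a)** Take two point masses at Hamming distance $2\lfloor\zeta n\rfloor$. Under either one, the adversary can move every row to the same midpoint. The triangle inequality gives the bound.

**(b)** Take the largest complete binary tree with at most $n$ nodes, and let $L$ be its number of levels. It has at least $n/4$ leaves. Make the unused variables constant.

Declare each node *active* independently with probability $1/16$. In each sample, every active node *fires* independently with probability $1/L$. A variable equals 1 exactly when its node or an ancestor fires. For each active set, this is a network on the tree.

Let $m\le L/2$, and reveal all firings in the training data to the estimator. Call a node *fresh* if it is active and never fired in training. For a leaf vector $x$, let $\rho_v(x)$ be the fraction of ones below $v$. Let $\operatorname{top}(x)$ be the set of highest nodes with $\rho_v(x)\ge3/4$. Let $g(x)$ be the fraction of leaves below fresh nodes of $\operatorname{top}(x)$.

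Couple a new sample $X$ optimally with $X'\sim\hat{\mathbb P}$. Let $e$ be the expected fraction of leaves where they differ. The expected fraction of ones among the leaves of $X$ is at most $1/16$. Given the training information, $X'$ is independent of the active set, and each node is fresh with probability at most $1/16$. Thus

$$\mathbb Eg(X')\le\frac1{16}\cdot\frac43\Big(\frac1{16}+e\Big).\tag{11}$$

Call $v$ *good* if it is fresh, fires in $X$, and every strict ancestor has density at most $1/8$ when the firing of $v$ is suppressed. The first two conditions together have probability at least $1/(32L)$ and are independent of the third.

The highest nodes of density above $1/8$ cover an expected fraction of at most $1/2$ of the leaves. By symmetry, the third condition therefore has probability at least $1/2$. Good nodes have disjoint subtrees, so they cover an expected fraction of at least $1/64$ of the leaves.

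A good node has density 1 in $X$, and its strict ancestors have density at most $5/8$. It belongs to $\operatorname{top}(X')$ unless it or an ancestor has disagreement density at least $1/8$. Such nodes cover an expected fraction of at most $8e$ of the leaves. Hence $\mathbb Eg(X')\ge1/64-8e$. With (11), this gives $e\ge1/776$. The expected Wasserstein error is at least $e/4$.

**(c)** Put $L=\lceil8\ln n\rceil$ and $R=\lfloor n/(2L)\rfloor$. A Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of $\{0,1\}^L$. We can thus greedily choose words $c_1,\dots,c_R$ at mutual distance at least $L/4$.

Use an $L\times2R$ grid with states $\{0,1,*\}$, and make the unused variables constant. The top cell of column $j\le R$ equals $*$ with probability $p_j$, where $p_1=1$. Top cells of later columns never equal $*$. A lower cell equals $*$ exactly when the cell above it does. Every other cell copies the bit represented by its left neighbor, where $*$ in position $(i,j)$ represents $c_j(i)$. The moral graph is contained in the grid with one diagonal per face, so it is planar and has bounded degree.

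Given any distribution $\pi$ on $[R]$, set $p_j=\pi_j/(\pi_1+\dots+\pi_j)$, with $0/0=1$. The last starred column $S$ then has law $\pi$, and each of the final $R$ columns equals $c_S$.

Nearest-pattern decoding of those columns recovers $S$ unless at least $RL/8$ entries are changed. Since $n\le4RL$, decoding a draw from $\hat{\mathbb P}$ gives a distribution within total variation distance $32\,d(\hat{\mathbb P},\mathbb P)$ of $\pi$.

A row reveals all the coins of the first $R$ columns, not only $S$, so we bound the difficulty of estimating $\pi$ directly. The argument is the usual hypercube method for discrete distributions (see Han et al., 2015). Pair consecutive indices greater than $R/2$, giving $\Theta(R)$ pairs. Give each pair the masses $(2/R,0)$ or $(0,2/R)$ according to an independent fair bit, and give all other indices mass $1/R$.

Changing one bit changes only the two corresponding values $p_j$, both of which are at most $4/R$. If neither of those columns is starred in the training data, the likelihood ratio for that bit lies between $1/2$ and $2$ whenever $m\le R/8$. This event has probability at least $1-4m/R\ge1/2$. Each pair therefore contributes $\Omega(1/R)$ to the expected total variation error. The total is bounded below by an absolute constant, and $R=\Theta(n/\log n)$. ∎
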